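# Guessing Outside the Hull in Online Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must assign one of $N$ labels to each of $T$ query embeddings in dimension $d$, either by paying an expert or by guessing without feedback. For this task Réveillard et al. (2026) proposed the Generalized Hull-based Classifier (GHC), which guesses when the query is closer, by a factor $\tau$, to the convex hull of one class than to every other hull. It was their best algorithm in experiments, and they left its regret open. We analyze it in both high and fixed dimension. On normalized, balanced Gaussian mixtures with nearly orthogonal centers and noise level $\sigma$, a single threshold $\tau=1-\tilde\Theta(d^{-1/2})$ gives regret $\tilde O(N+Nd\sigma^4)$, which is minimax optimal up to logarithms. This holds for $\sigma$ up to $1/\mathrm{polylog}\,T$, whereas their guarantee for mixtures needs $\sigma=O(d^{-1/2})$. For uniform queries on the sphere, random seeds and fixed $N$, the conservative choice $\tau=0$ starts to guess after $\Theta(d^{(N+1)/2})$ rounds rather than exponentially many. The threshold above reduces this to $\tilde O(d)$. In fixed dimension, all thresholds $\tau<1$ have the same polylogarithmic regret, up to constants, on every convex partition of the sphere. On the hypercube this is false: every $\tau\in(0,1)$ can incur regret $T^{1-2/d-\eta}$, for any $\eta>0$.

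## 1 INTRODUCTION

A question-answering system that learns from a human expert must decide when its stored examples are enough to answer alone. If the classes are convex, it can safely answer any query inside the convex hull of the examples of one class. This is the Conservative Hull-based Classifier (CHC) of Réveillard et al. (2026). With text embeddings, however, new queries almost never fall inside a hull. Their practical algorithm, GHC, therefore also guesses when one hull is sufficiently closer than the others.

Its errors are never observed, and its hulls are built from points that it has selected itself. Results on convex hulls of independent points no longer apply, and to our knowledge no regret bound was available for any positive threshold. We ask: *when is it safe to guess outside the hull, and how many expert calls does it save?* Our contributions are as follows.

**a. Optimality on Mixtures.** On high-dimensional mixtures with any number of labels, GHC makes no wrong guess with high probability, and its regret is minimax optimal up to logarithmic factors. It does not need to know the noise level. The distance between centers need only be polylogarithmic in units of $\sigma$, instead of order $\sqrt d$.

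**b. The Learning Curve for Uniform Queries.** With a fixed number of labels on the sphere, we determine the probability of an expert call in each round, up to constants. The dimension enters polynomially. A threshold near one saves a factor of almost $\sqrt d$.

**c. Large Horizons.** In fixed dimension, we determine the regret on the sphere up to constants, for every convex partition, bounded density, threshold and horizon. On the hypercube, we show that GHC can lose an entire class without noticing and suffer polynomial regret.

## 2 RELATED WORK

**Hull-based classification.** The closest work is Réveillard et al. (2026). They bound the regret of CHC by $O(\log^dT)$ on the cube and by $O(\log^{d-1}T)$ on the sphere. The second bound assumes that each cell lies in an open hemisphere, which forces $N>d$. For subgaussian mixtures with separation of order $\sigma\sqrt d$, they obtain regret $O(N\log N)$ with a different, center-based algorithm. The batch nearest-hull rule is older (Nalbantov et al., 2006), and Bohnacker and Müller (2026) study its accuracy in a signal identification model.

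**Selective sampling.** Hanneke and Yang (2021) study the trade-off between mistakes and label requests for general classes. For two homogeneous linear classes, margin-based learners need about $d$ labels to halve their error (Balcan and Long, 2013); see also Cui et al. (2026). That a learner can be misled by its own sampling is well known (Dasgupta, 2011). Our hypercube example is a quantitative instance with uniform queries and one linear boundary.

**Gaussian mixtures.** The sample size $d\sigma^4$ per class, at unit separation, is familiar from clustering (Azizyan et al., 2013; Giraud and Verzelen, 2019), and our lower bound is of that standard kind. What is new is that GHC attains it with adaptively selected hulls.

**Random polytopes.** The bounds for CHC rest on Bárány and Buchta (1993). Hulls in a hemisphere were studied by Bárány et al. (2017), and hulls in a wedge by Besau et al. (2022). For a hemisphere, the scale $d^{3/2}$ follows from Kabluchko (2021), whose work was motivated by the advice-seeking problem of Banerjee et al. (2021). We use Macbeath regions as in Bárány and Larman (1988), the coordinates behind the conic Steiner formula (McCoy and Tropp, 2014), and Gaussian comparison (Gordon, 1988; Thrampoulidis et al., 2014).

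## 3 MODEL AND OBJECTIVES

### 3.1 Online Classification Problem

The embedding space is the sphere $\mathcal S^{d-1}$ or the cube $[0,1]^d$, with $d\ge2$. It is partitioned into unknown cells $\mathcal C_1,\dots,\mathcal C_N$, with $N\ge2$. In a *Voronoi* partition, $\mathcal C_i$ consists of the points whose nearest seed among $s_1,\dots,s_N$ is $s_i$.

Queries $q_1,\dots,q_T$ are i.i.d. with law $\mu$. The agent either calls the expert, who reveals the cell of $q_t$, or guesses and observes nothing. A correct guess, a call and a wrong guess earn $\beta>\alpha\ge\gamma$ respectively. The regret is
$$R(T)=(\beta-\alpha)\,\mathbb E[\#\text{calls}]+(\beta-\gamma)\,\mathbb E[\#\text{wrong guesses}].$$

### 3.2 The Generalized Hull-Based Classifier

Let $H_i$ be the hull of the queries that the expert has labeled $i$. On the cube this is their convex hull. On the sphere it is the set of unit vectors in the convex cone that they generate. For $\tau\in[0,1)$, GHC($\tau$) proceeds as follows.

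1. *Initial phase.* While some hull is empty, guess $i$ if $q_t\in H_i$, and call the expert if there is no such $i$.
2. *Main phase.* Guess $i$ if $\operatorname{dist}(q_t,H_i)\le\tau\min_{j\ne i}\operatorname{dist}(q_t,H_j)$, and call the expert if there is no such $i$.

Distances are Euclidean. We write $R_\tau(T)$ for the regret. CHC is GHC(0).

### 3.3 Notation and Assumptions

We use the same letter for a spherical set and the cone over it. The uniform probability measure on the sphere is $\omega$. The letters $c,C$ denote small and large positive constants, and $\lesssim,\asymp,O(\cdot)$ hide constants whose dependence is given in each theorem. Throughout, $T\ge3$ and $L=\sqrt{\log T}$.

**Assumption 3.1 (Mixture).** The partition is Voronoi with unit seeds. A query is the normalization of $s_j+\sigma g$, where $j$ is uniform on $[N]$ and $g\sim\mathcal N(0,I_d)$.

**Assumption 3.2 (Uniform queries).** We have $\mu=\omega$, and the partition is Voronoi with affinely independent unit seeds. Let $M$ be the matrix with rows $s_i-\frac1N\sum_js_j$, and let $\Lambda$ be the ratio of its largest and smallest nonzero singular values.

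**Assumption 3.3 (Bounded density).** The cells are spherically convex with nonempty interiors, and $1/K\le d\mu/d\omega\le K$.

With uniformly random seeds, the first two query distributions are those of the synthetic experiments on the sphere in Réveillard et al. (2026). Equidistant seeds have $\Lambda=1$. For fixed $N$ and $\log T\le cd$, random seeds have $\Lambda=1+O(L/\sqrt d)$ with probability at least $1-1/T$.

## 4 REGRET GUARANTEES

### 4.1 Mixtures in High Dimension

Put $\kappa=(1-\tau)\sqrt d$. We call the seeds *admissible* if $|s_i\cdot s_j|\le1/\kappa$ for all $i\ne j$.

**Theorem 4.1.** *There are absolute constants $c,C$ such that the following holds under Assumption 3.1. Suppose that $T\ge N$ and*
$$C\log^{3/2}T\le\kappa\le c\min\{1/\sigma,\ \sqrt d/\log T\}.$$

*(a) For admissible seeds, with probability at least $1-1/T$, GHC($\tau$) makes no wrong guess and at most $CN(\log T+\kappa^2d\sigma^4)$ calls.*

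*(b) Every algorithm has regret at least $c(\beta-\alpha)\min\{T,\ N+Nd\sigma^4\}$ for some admissible seeds.*

Uniformly random seeds are admissible with probability at least $1-1/T$. For fixed rewards, the choice $\tau=1-C\log^{3/2}T/\sqrt d$ gives
$$R_\tau(T)=O\big(N\log T+Nd\sigma^4\log^3T\big).$$
This threshold depends on neither $\sigma$ nor $N$. The regret is $\tilde O(N)$ up to $\sigma=d^{-1/4}$, and it remains optimal up to logarithms until $\sigma=c/\log^{3/2}T$.

The proof, in Appendix A.1, shows that the hulls regulate one another. Each hull attracts all queries according to its Gaussian width, and attracts its own class by an additional amount. A hull that moves ahead of the others therefore stops receiving points before it can capture another class.

### 4.2 Uniform Queries in High Dimension

Let $k=N-1$ and $T_*=d^{(N+1)/2}$. Define $\varphi(B)=B^{1/k}$ for $B\ge1$, and $\varphi(B)=B\log^{k-1}(e/B)$ for $B\le1$. In this subsection only, we add a warm-up of $O(d)$ expert calls to the algorithm.

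**Theorem 4.2.** *Under Assumption 3.2 with $\Lambda\le\Lambda_0$, the following holds with constants depending only on $N$ and $\Lambda_0$. Suppose that $\log T\le c\sqrt d$, that the expert is called in the first $t_0=\lceil Cd\rceil$ rounds, and that either*
$$\text{(a)}\quad 1-\tau\ge C(\Lambda-1+d^{-1/2})\log T\qquad\text{or}\qquad\text{(b)}\quad\tau\le c.$$
*Then GHC($\tau$) makes no wrong guess with probability at least $1-T^{-2}$, and for every $t\le T$,*
$$\mathbb P(\text{call in round }t)\asymp\min\{1,\ (1-\tau)\,\varphi(T_*/t)\}.$$

Summing over $t$ gives the regret. For CHC it is of order $T$ until $T_*$, and of order $T_*\log^{N-1}(eT/T_*)$ afterwards. On the sphere, the horizon needed to learn the cells is thus exponential in the number of labels and only polynomial in the dimension.

For random seeds and $1-\tau\asymp\log^{3/2}T/\sqrt d$, the call probability is $\tilde O((d/t)^{1/k})$, so guessing begins after $\tilde O(d)$ rounds. For $N=2$ we always have $\Lambda=1$, and $1-\tau=C\log T/\sqrt d$ gives regret $O(d\log^2T)$. This is optimal up to logarithms: even with all past labels, the error in round $t\ge d$ is at least of order $d/t$ for a random hemisphere (Long, 1995).

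The proof, in Appendix A.3, identifies a thin layer of queries that determines the distances to the hulls. By induction GHC labels the whole layer, so each of its hulls lies between two hulls of independent points.

### 4.3 Large Horizons on the Sphere

For $x$ in the interior of a cell, let $\mathcal F_x$ consist of all unit vectors together with the vectors $n/(n\cdot x)$, where $n$ ranges over the inner facet normals of that cell. Set
$$D(x)=\max_{f_1,\dots,f_d\in\mathcal F_x}|\det(f_1,\dots,f_d)|,\qquad V(T)=\int\min\{T,D(q)\}\,d\omega(q).$$
The *rank* of a cell is the dimension of the span of its facet normals.

**Theorem 4.3.** *Under Assumption 3.3, for every $\tau\in[0,1)$,*
$$R_\tau(T)\asymp V(T),$$
*with constants depending only on $d,\tau,K$ and the rewards. Moreover $V(T)\asymp\log^kT$, with constants depending on the partition, where $k$ is the minimum of $d-1$ and the largest rank of a cell.*

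In particular $R_\tau(T)\asymp R_0(T)$, uniformly over $N$, the partition and the horizon. Cells in open hemispheres have $k=d-1$. Affinely independent seeds with $N\le d$ have $k=N-1$.

The proof, in Appendix A.4, has two steps. First, GHC calls the expert on a fixed fraction of the region outside the hulls, whatever the hulls are. Second, a fixed fraction of those calls makes substantial progress.

### 4.4 Failure on the Hypercube

The first step above follows a normal ray away from a hull until another hull becomes equally close. On the cube, the ray can leave the domain first. This changes the answer.

**Theorem 4.4.** *Let $d\ge3$, $\tau\in(0,1)$ and $\eta>0$, and let $\mu$ be uniform on $[0,1]^d$. There is a Voronoi partition with two cells such that $R_\tau(T)\ge T^{1-2/d-\eta}$ for all large $T$.*

CHC has regret $O(\log^dT)$ on the same instance. In the construction, given in Appendix A.5, the first example of a thin cell falls near its edge. The other hull then grows until it is closer to almost all of that cell.

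## 5 CONCLUSION

On normalized embeddings, guessing outside the hull changes the regret by at most a constant factor in fixed dimension, and it can be nearly optimal in high dimension. In both high-dimensional models the useful scale for $1-\tau$ is $d^{-1/2}$, up to logarithms. This agrees with the observation of Réveillard et al. (2026) that the best threshold approaches one as the dimension grows.

Theorem 4.1 uses equal weights and nearly orthogonal seeds. Theorem 4.2 does not track the dependence of its constants on $N$, and it covers thresholds near one only for nearly equidistant seeds. Both require $\log T$ to be at most a power of $d$. We leave the removal of these restrictions open.

## A PROOFS OF SECTION 4

The tools (T1)–(T3) are stated in Appendix B. An estimate holds *with high probability* if it fails with probability at most $T^{-10}$. We take union bounds over $O(T^2)$ such estimates.

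### A.1 Proof of Theorem 4.1(a)

Put $r=1/\sigma$ and $b=r^2/\sqrt d$. Write $q_t=x_t/|x_t|$ with $x_t=rs_{j_t}+g_t$. By (T1), with high probability,
$$|x_t|=\sqrt{d+r^2}+O(L),\qquad s_j\cdot g_t=O(L),\qquad g_t\cdot g_{t'}=O(L\sqrt d)\quad(t\ne t'),\tag{1}$$
$$\#\{t'\le t:j_{t'}=j\}=t/N+O\big(L\sqrt{t/N}+L^2\big).\tag{2}$$
By (1), the expert's label of $q_t$ is $j_t$. By (2), each hull has $O(L^2)$ generators during and at the end of the initial phase.

Let $c_j=\max\{q_t\cdot u:u\in H_j,\ |u|=1\}$. The squared distance to the spherical hull is $2-2c_j$. Hence GHC guesses $j$ exactly when
$$c_j-\tau^2\max_{l\ne j}c_l\ge1-\tau^2.\tag{3}$$

**Case $b\ge16\kappa$.** Put $\rho=r^2/(r^2+d)$, so that $\rho\ge8\kappa/\sqrt d$. By (1), two queries with the same label have inner product at least $\rho/2$. Two queries with different labels have inner product $O(\rho/\kappa+L/\sqrt d)$.

The generators of a hull have nonnegative inner products. So at the end of the initial phase, every unit vector of a hull has coefficients satisfying $|\lambda|_2\le1$, and hence $|\lambda|_1=O(L)$. It follows that $c_{j_t}\ge\rho/2$, while $c_l=O(L\rho/\kappa+L^2/\sqrt d)\le\rho/4$ for $l\ne j_t$. Since $1-\tau^2\le\rho/4$, every round of the main phase is a correct guess.

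**Case $b<16\kappa$.** Let $\bar n=C_1(L^2+\kappa^2/b^2)$, with $C_1$ chosen below. The hypotheses give
$$\frac{\bar nr^2}d=C_1\Big(\frac{L^2r^2}d+\frac{\kappa^2}{r^2}\Big)\le C_1(16c+c^2),\qquad L\le r.$$
For $c$ small, both $\bar nr^2/d$ and $\bar nL^2/d$ are therefore as small as we wish. Apply (T1) with a union bound over subsets of rounds. With high probability, *every* matrix whose columns are at most $\bar n+1$ points $x_t$ of one label has
$$\text{all its singular values in }[\sqrt d/2,\ 2\sqrt d].\tag{4}$$
Here the common mean changes the singular values by at most $r\sqrt{\bar n+1}$.

Let $X$ be the matrix of the $n_j$ generators of the cone $H_j$. The length of the projection of $x$ on $H_j$ is the 1-Lipschitz function
$$P_j(x)=\max\{x\cdot X\lambda:\lambda\ge0,\ |X\lambda|\le1\}.$$
For a fresh standard Gaussian $g$, define the *width* $w_j=\mathbb EP_j(g)$ and the *gain* $v_j=\mathbb EP_j(rs_j+g)-w_j$. Write $w_j(n)$ for the width when $H_j$ had $n$ generators.

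**Lemma A.1.** *With high probability, the following hold while $1\le n_j\le\bar n$, with constants independent of $C_1$.*

*(i) $w_j\asymp\sqrt{n_j}$ and $v_j\asymp b\sqrt{n_j}$.*

*(ii) $|x_t|\,c_j=w_j+v_j\mathbf 1\{j_t=j\}+O(L)$.*

*(iii) For $n<n'$, we have $0\le w_j(n')-w_j(n)\lesssim L+L^2(n'-n)/\sqrt{n'}$. A single call raises $w_j$ by $O(L)$.*

*(iv) The cone of the first $n\le\bar n$ queries with label $j$ has width $\bar w_n+O(L)$, where $\bar w_n$ does not depend on $j$.*

*Proof.* Write $n=n_j$. By (4), feasible vectors satisfy $|\lambda|_2\le2/\sqrt d$ and $|\lambda|_1\le2\sqrt{n/d}$.

(i) The cone has dimension $n$, so $w_j\le\sqrt n$. Put $\xi=X^\top g$. Taking $\lambda$ proportional to $\xi_+$ gives $P_j(g)\ge|\xi_+|_1/(2\sqrt{dn})$, so $w_j\gtrsim\sqrt n$.

Each generator has inner product in $[r^2/2,2r^2]$ with $rs_j$. Thus $v_j\le4b\sqrt n$ and $v_j\ge\frac{r^2}2\mathbb E|\lambda(g)|_1$, where $\lambda(g)$ attains $P_j(g)$. Hölder's inequality gives $P_j(g)=\lambda\cdot\xi\le|\lambda|_1^{1/2}|\lambda|_2^{1/2}|\xi|_4$. By Cauchy–Schwarz,
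$$n\lesssim w_j^2\le\frac2{\sqrt d}\,\mathbb E|\lambda(g)|_1\,\mathbb E|\xi|_4^2\lesssim\sqrt{dn}\;\mathbb E|\lambda(g)|_1.$$
Hence $v_j\gtrsim b\sqrt n$.

(ii) For $l\ne j$, each generator has inner product $O(r^2/\kappa+rL)$ with $rs_l$. Therefore
$$|P_j(rs_l+g)-P_j(g)|\lesssim(r^2/\kappa+rL)\sqrt{\bar n/d}\lesssim L.$$
Gaussian concentration, conditionally on the past, gives the claim with $P_j(x_t)$ in place of $|x_t|c_j$. These two quantities agree when $P_j(x_t)>0$. Otherwise $|x_t|c_j\le0$, and testing one generator in (1) shows $|x_t|c_j\ge-O(L)$.

(iii) Take one Gaussian vector $g^\circ$ independent of the whole run. At each time, $P_j(g^\circ)=w_j+O(L)$ with high probability. Let $p$ be its projection on $H_j$, and let $e=g^\circ-p$. Suppose that $x_t$ is added to $H_j$. For $u\in H_j$ and $a\ge0$, the relations $e\cdot p=0$, $e\cdot u\le0$ and (4) give
$$|g^\circ-u-ax_t|^2\ge|e|^2-2a\,e\cdot x_t+a^2d/4.$$
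So $P_j(g^\circ)^2$ increases by at most $4(e\cdot x_t)^2/d$.

Now $e\cdot x_t=e\cdot g_t+rs_j\cdot g^\circ-rs_j\cdot p$. The first term is $O(L\sqrt d)$ by independence. The second is $O(rL)$. The third is $O(r^2\sqrt{n/d}\,|p|)=O(L\sqrt d)$, since $|p|\lesssim\sqrt n+L$ and $nr^2\le d$.

Each call therefore increases $P_j(g^\circ)^2$ by $O(L^2)$, and so increases $w_j$ by $O(L)$. If $n'\ge CL^2$, the general bound follows by summing these increments and dividing by $P_j(g^\circ)\gtrsim\sqrt{n'}$. Otherwise it follows from $w_j(n')=O(L)$.

(iv) Let $X,X'$ satisfy (4). The map $X\lambda\mapsto X'\lambda$ and its inverse have norm at most $1+2\|X-X'\|/\sqrt d$. By (T1), the ratio of the two widths is at most the square of this number. The width is thus $O(1)$-Lipschitz on matrices satisfying (4). Extend it to a rotation-invariant Lipschitz function on all matrices and apply Gaussian concentration. The mean does not depend on $j$, because the seeds have equal norms. ∎

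Define the *lead* $h_j=w_j-\tau^2\max_{l\ne j}w_l$, and put $\bar\kappa=(1-\tau^2)\sqrt{d+r^2}\in[\kappa,3\kappa]$. By (3) and Lemma A.1, there is an absolute constant $A$ such that in the main phase:

- **(R1)** A wrong guess of label $j$ requires $h_j\ge\bar\kappa-AL$.
- **(R2)** A call on a query with label $j$ requires $h_j+v_j\le\bar\kappa+AL$, and raises $w_j$ by at most $AL$.
- **(R3)** If $h_j+v_j<\bar\kappa-AL$ for all $j$, the expert is called.

*The hulls stay small.* Let $w_{\max}=\max_jw_j$, and consider a call with label $j$. If $v_j>\bar\kappa+2AL$, then (R2) gives $w_j<w_{\max}-AL$, and the call leaves $w_{\max}$ unchanged. Otherwise $\sqrt{n_j}\lesssim\kappa/b$. Hence $w_{\max}\lesssim L+\kappa/b$ throughout.

By (R2) again, every call with label $j$ satisfies
$$(1+b)\sqrt{n_j}\lesssim w_j+v_j\le w_{\max}+2\bar\kappa\lesssim L+(1+b)\kappa/b.$$
So $n_j\lesssim L^2+\kappa^2/b^2$ at every call. For $C_1$ large, no hull ever exceeds $\bar n$ generators. The total number of calls is at most $N\bar n=C_1N(\log T+\kappa^2d\sigma^4)$.

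*There is no wrong guess.* By (R1), it suffices to maintain $h_j<\bar\kappa-AL$ for all $j$. This holds at the end of the initial phase, when all widths are $O(L)$. The lead $h_j$ can increase only through a call with label $j$.

Choose $n_1=C_2L^2/b^2$, with $C_2$ large enough that $n_j>n_1$ implies $v_j>3AL$. By (R2), a call to such a hull preserves the inequality. If $b\ge1$, a call to a hull with $n_j\le n_1$ leaves $w_j=O(L)$, so it also preserves the inequality.

Suppose that $b<1$, and let $t_1=\lceil2Nn_1\rceil$. We show by induction that all rounds up to $t_1$ are calls. In the initial phase this holds almost surely, since the hulls have measure zero. If the first $t\le t_1$ rounds were calls, then (2) and parts (iii) and (iv) of Lemma A.1 show that all widths agree up to $O(L^3)$. Also $v_j=O(L)$, and $(1-\tau^2)w_{\max}\lesssim\kappa L/r^2\le1$. Thus
$$h_j+v_j=O(L^3)<\bar\kappa-AL.$$
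The required inequality holds, and the next round is a call by (R3). After round $t_1$, every hull has more than $n_1$ generators by (2), and the preceding paragraph applies. ∎

### A.2 Proof of Theorem 4.1(b)

Draw the seeds independently and uniformly. With probability at least $0.99$, they are admissible and all $T$ expert labels equal the components $j_t$. Both a call and an error cost at least $\beta-\alpha$. It is therefore enough to prove the following for $t-1\le cN\max\{1,d/r^4\}$: given $x_t$ and all past pairs $(x_{t'},j_{t'})$, every predictor of $j_t$ errs with probability at least $3/8$.

Let $Q_j$ be the conditional law of $rs_j+g$ given the past, and let $Q$ be its unconditional law. The probability of a correct prediction is at most $1/N+\mathbb E\,\mathrm{TV}(Q_1,Q)$. Let $n$ be the number of past points with label 1, and let $Y$ be their sum. If $n=0$, then $Q_1=Q$. This gives $\mathbb E\,\mathrm{TV}(Q_1,Q)\le(t-1)/N$.

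If $n\ge1$, the posterior of $s_1$ is invariant under rotations fixing $\hat Y=Y/|Y|$. Couple $s_1$ with a uniform unit vector $s'$ whose component orthogonal to $\hat Y$ has the same direction. Then $|s_1-s'|\le2|s_1\cdot\hat Y|+2|s'\cdot\hat Y|$. Since $Y=nrs_1+\sqrt n\,g'$ with $g'$ standard Gaussian, we have $\mathbb E[\,|s_1\cdot\hat Y|\mid n]\lesssim(r\sqrt n+1)/\sqrt d$. Also $\mathbb E|s'\cdot\hat Y|\le d^{-1/2}$.

The total variation distance between two unit-covariance Gaussians is at most the distance between their means. As $r\ge1$, we get $\mathbb E\,\mathrm{TV}(Q_1,Q)\lesssim r^2\sqrt{(t-1)/(Nd)}$. For $c$ small, one of our two bounds is at most $1/8$. ∎

### A.3 Proof of Theorem 4.2

Put $m=d-k$, $\delta=1-\tau$ and $\varepsilon=(\Lambda-1+d^{-1/2})\log T$. For $t\le t_0$ both sides of the claimed estimate are of order one. We therefore fix $t>t_0$ and put $\theta=m/t$. By the choice of constants, $\theta$ and $L^2/\sqrt m$ are as small as we wish.

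**Coordinates.** Write each query as $x/|x|$ with $x$ standard Gaussian. Scale $M$ so that its smallest nonzero singular value is one. Replace $x$ by $(y,z)$, where $y=Mx$ and $z\in\mathbb R^m$ is the component of $x$ in $\ker M$. This multiplies distances by factors in $[1,\Lambda]$.

The vector $y$ lies in the sum-zero subspace $\mathcal Y\subset\mathbb R^N$ and is Gaussian with covariance between $I$ and $\Lambda^2I$. The vector $z$ is an independent standard Gaussian.

Let $e_j$ be the projection on $\mathcal Y$ of the $j$th basis vector. For a fixed label $i$, the *gaps* $\ell_j(y)=(e_i-e_j)\cdot y$, $j\ne i$, are coordinates on $\mathcal Y$. Cell $i$ is $K_i\times\mathbb R^m$, where $K_i$ is the orthant on which all gaps are nonnegative. Sums and products over gaps exclude $j=i$.

The *core* of cell $i$ at time $t$ is
$$\Big\{y\in K_i:\prod_j\ell_j(y)\le C_1L^k\theta\Big\}.$$
It shrinks as $t$ grows. For $p\in\partial K_i$, define $S(p)>0$ by
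$$\prod_j\big(\ell_j(p)+S(p)\big)=B:=m^{k/2}\theta.$$
Note that $B\asymp T_*/t$ and $S(p)\le\sqrt m\,\theta^{1/k}$.

**Lemma A.2.** *Fix $p\in K_i\cap K_l$ with $l\ne i$ and $|p|=O(L)$, and let $z$ be a fresh Gaussian. With high probability, every cone $H$ between the cone of past core points and the cone of all past points of label $i$ satisfies*
$$\operatorname{dist}((p,z),H)\asymp S(p).$$
*In case (a), this distance is within a factor $1+O(\varepsilon)$ of the distance to any such cone for label $l$.*

*Proof.* **Step 1: an auxiliary problem.** Let $J$ index either the past core points or all past points $(y_s,z_s)$ of label $i$. The distance to their cone is
$$\inf_{\lambda\ge0}\max_{|v|\le1}\ v\cdot\Big(z-\sum_J\lambda_sz_s\Big)+\sqrt{1-|v|^2}\,\Big|p-\sum_J\lambda_sy_s\Big|.$$
Condition on the $y_s$. Apply (T3) to the vector $(1,-\lambda)$ with $\lambda\in[0,R]^J$, and let $R\to\infty$. Deterministic high-probability bounds for the distance then follow from the same bounds for
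$$W_J=\inf_{\lambda\ge0}\ \max_{\rho\ge0,\ \rho^2+|a|^2\le1}\ \rho|h|\sqrt{1+|\lambda|^2}+\rho g_0-a\cdot p-\sum_J\lambda_s(\rho g_s-a\cdot y_s).$$
Here $a\in\mathcal Y$, and $h\in\mathbb R^m$ and the scalars $g_s$ are independent standard Gaussians.

The objective is convex in $\lambda$ and linear in $(\rho,a)$, so the two operations can be exchanged. For $A\ge0$, the infimum of $A\sqrt{1+|\lambda|^2}-\lambda\cdot\xi$ over $\lambda\ge0$ is $\sqrt{A^2-|\xi_+|^2}$ when $A\ge|\xi_+|$, and $-\infty$ otherwise. Feasible points with $\rho>0$ exist, because the $y_s$ lie in an open orthant. By concavity and homogeneity we may restrict to them and rescale. This gives
$$W_J=\sup_{a:\,F_J(a)\le|h|^2}\left(\frac{\sqrt{|h|^2-F_J(a)}+g_0-a\cdot p}{\sqrt{1+|a|^2}}\right)_+,\qquad F_J(a)=\sum_J(g_s-a\cdot y_s)_+^2.\tag{5}$$
Write $F,W$ for the quantities formed from all points of label $i$. Clearly $W_{\rm core}\ge W$.

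**Step 2: good samples.** Write $a\cdot y=\sum_ja_j\ell_j(y)$ and $S=S(p)$. Put $u_j=(\ell_j(p)+S)/\sqrt m$. Then $u_j\le1$, $\prod_ju_j=\theta$, and the smallest $u_j$ is $u_l=S/\sqrt m$. Let $\mathcal A=\{a:-C_2\le a_j\le C_2/u_j\ \forall j\}$.

Let $\Phi(a)$ be the expectation of $F(a)$ after deleting the terms with $|y_s|>C_0L$ or $|g_s|>C_0L$. We call a sample *good* if:

- **(G1)** All $|y_s|$ and $|g_s|$, including $|g_0|$, are at most $C_0L$, and $|h|^2=m+O(L\sqrt m)$.
- **(G2)** Every box in $[0,2]^k$, in gap coordinates, of volume $v\ge\theta/\sqrt m$ contains at least $ctv$ points $y_s$ with $g_s\ge k+1$.
- **(G3)** $|\sqrt{F(a)}-\sqrt{\Phi(a)}|=O(L^2)$ for all $a\in\mathcal A$.

A sample is good with high probability. Property (G1) follows from (T1), and (G2) from (T2). For (G3), each truncated term is $O(L^2)$ on $\mathcal A$, so Bernstein's inequality gives the bound for a fixed $a$. The truncated functions are $O(L\sqrt t)$-Lipschitz after taking square roots, and $\mathcal A$ has sides $O(t)$. A net of size polynomial in $T$ therefore suffices.

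**Step 3: a test vector.** Take $a^\circ_l=C_3/u_l$, and $a^\circ_j=1/(4ku_j)$ for $j\ne l$. Since $\ell_l(p)=0$, we have $a^\circ\cdot p\le\sqrt m/4$. The density of $y$ is bounded, so
$$\Phi(a^\circ)\lesssim t\Big/\prod_ja^\circ_j\lesssim m/C_3.$$
For $C_3$ large and $C_2\ge C_3$, good samples have $F(a^\circ)\le m/4$. As $\sqrt{1+|a^\circ|^2}\lesssim\sqrt m/S$, formula (5) gives $W\ge2c_0S$ for a constant $c_0\le1$.

**Step 4: the maximizers.** Fix a good sample, and let $a$ be feasible for the core with value at least $c_0S$. Put $\bar a_j=\max(a_j,1)$.

On the box $\prod_j[0,1/\bar a_j]$ we have $a\cdot y\le k$. Suppose that its volume exceeded $C_4\theta$. A sub-box at the origin of volume $C_4\theta$ lies in the core, and (G2) would give $F_{\rm core}(a)>2m$. This contradicts feasibility. Hence
$$\prod_j\bar a_j\ge1/(C_4\theta).\tag{6}$$

The value of $a$ gives $a\cdot p+c_0S|a|\le2\sqrt m$. Since $\sum_ja_j=a\cdot e_i\le|a|$, it follows that $\sum_ja_j(\ell_j(p)+c_0S)\le2\sqrt m$. With $\nu=\max\{1,\max_j(-a_j)\}$, we obtain
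$$a_j\lesssim\nu/u_j\quad\text{for all }j.\tag{7}$$

We claim that $\nu=O(1)$. If $k=1$, this follows from (6). Otherwise, suppose that $a_{j_0}=-\nu$. Consider the box with side $[1,2]$ in coordinate $j_0$ and sides $[0,cu_j]$ in the others, with one of the latter shortened by the factor $u_{j_0}$. It has volume $c^{k-1}\theta$ and lies in the core. By (7), $a\cdot y\le-\nu/2$ on it. Now (G2) gives $2m\ge F_{\rm core}(a)\gtrsim m\nu^2$, which proves the claim.

Thus $a\in\mathcal A$ for $C_2$ large. Together, (6) and (7) give $\bar a_j\asymp1/u_j$ for all $j$, so that
$$\sqrt{1+|a|^2}\asymp\sqrt m/S.$$
The numerator in (5) is at most $2\sqrt m+O(L)$. Hence $W_{\rm core}\lesssim S$.

Finally, suppose that $g_s>a\cdot y_s$ for a point of label $i$. By (G1) and $\nu=O(1)$, we have $\bar a_j\ell_j(y_s)=O(L)$ for every $j$. By (6), $y_s$ lies in the core once $C_1$ is large; none of the preceding constants depends on $C_1$. So $F(a)=F_{\rm core}(a)$, and
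$$W_{\rm core}=W\asymp S.$$

**Step 5: stability in case (a).** Exchanging coordinates $i$ and $l$ is an isometry that fixes $p$ and maps $K_l$ to $K_i$. It changes the density of $y$ by a factor $1+O(\varepsilon)$ on $\{|y|\le C_0L\}$, and so changes $\Phi$ by such a factor.

Consider any two good samples, each for either label, and mark the second with primes. Let $a$ be as in Step 4 for the first. By (G3), $F'(a)\le F(a)+O(\varepsilon m)$. Put $a'=(1-\zeta)a+\zeta a^\circ$ and $R^2=|h|^2-F(a)$. If $\zeta$ is a sufficiently large multiple of $\varepsilon$, convexity gives
$$(1-\zeta)^2R^2+F'(a')\le(1-\zeta)(1+O(\varepsilon))m+\zeta m/4\le|h'|^2.$$
The numerator in (5) was of order $\sqrt m$ at $a$. At $a'$, for the second sample, it is smaller by at most $O(\varepsilon\sqrt m)$. The denominator grows by a factor at most $1+O(\varepsilon)$. Thus $W'\ge(1-O(\varepsilon))W$. All good samples therefore give values within a factor $1+O(\varepsilon)$ of one deterministic number. Step 1 completes the proof. ∎

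**Lemma A.3.** *With high probability, after the warm-up each cone $H_i$ contains the ball of radius $1/8$ about $(e_i,0)$, and is within distance $1/16$ of $(-e_l,0)$ for every $l\ne i$.*

*Proof.* Fix $v\in\mathcal Y$ and $\rho>0$ such that the ball of radius $\rho$ about $v$ lies in $K_i$. Suppose that $H_i$ does not contain the ball of radius $\rho/4$ about $(v,0)$. Then some unit vector $(a,w)$ is nonpositive on $H_i$ and satisfies $a\cdot v>-\rho/4$.

We check that the halfspace $\{a\cdot y+w\cdot z>0\}$ meets cell $i$ in probability at least $c(v,\rho)$. If $|w|\ge1/2$, use the event $y\in K_i$, $|y|\le1$, $w\cdot z>1$. Otherwise $|a|\ge3/4$. Then $a\cdot y>0$ on the ball of radius $\rho/4$ about $v+3\rho a/(4|a|)$, and $w\cdot z\ge0$ has probability at least $1/2$.

By (T2), with probability $1-e^{-d}$ every such set contains one of the first $Cd$ queries, which is a contradiction. Apply this with $v=e_i$, $\rho=1/2$, and with the interior points $v=-e_l+e_i/16$ of $K_i$. ∎

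*Proof of Theorem 4.2.* We show by induction that every query lying in the core on arrival is sent to the expert. This holds during the warm-up. If it holds before round $t$, then Lemma A.2 applies to the actual hulls, since the cores shrink.

Let the new point be $(y,z)$, with $y\in K_i$ and $|y|=O(L)$. Write $\ell_l=\ell_l(y)$, and let $\Gamma=\ell_j$ be the smallest gap. Let $D_l(p)$ be the distance from $(p,z)$ to the cone $H_l$, and put $D_l=D_l(y)$. Conditionally on $y$, apply Lemma A.2 at the points
$$p_l=y+\ell_le_l\in K_i\cap K_l\quad(l\ne i),\qquad p'=y-\Gamma e_i\in K_i\cap K_j.$$
Put $S=S(p_j)$, so that
$$S\prod_{l\ne i,j}(\ell_l+S)=B.\tag{8}$$

By Lemma A.3, for $u\ge0$ we have $D_l(p+ue_l)\le(D_l(p)-u/8)_+$ and $D_i(p-ue_l)\le D_i(p)+u/16$. Since $D_l(p_l)>0$, this yields
$$D_l\ge D_l(p_l)+\ell_l/8,\qquad D_i\le D_i(p_l)+\ell_l/16.$$
Hence, for every $l\ne i$, we have $D_l>0$ and
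$$D_i+\Gamma/16\le(1+O(\varepsilon))D_l\ \text{ in case (a)},\qquad D_i\lesssim D_l\ \text{ in case (b)}.\tag{9}$$

We next convert to the distances used by GHC. All the $D_l$ are $O(\sqrt m\,\theta^{1/k}+L)$, and so at most $|x|/2$. A unit vector at distance $u\le1/2$ from a cone is at distance $\chi(u)=2\sin(\frac12\arcsin u)$ from its spherical part, and $1\le u\chi'(u)/\chi(u)\le2$. Therefore a ratio of spherical distances is at most $\tau$ if the corresponding ratio of $D$'s is at most $\tau/\Lambda$. It exceeds $\tau$ if that ratio exceeds $\Lambda\sqrt\tau$. In case (a), $\tau/\Lambda\ge1-2\delta$ and $\Lambda\sqrt\tau\le1-\delta/3$.

*No guess is wrong.* By (9), $D_l>\Lambda\sqrt\tau\,D_i$ for every $l\ne i$.

*The expert is called if $\Gamma\le c_1\delta S$.* The numbers $D_i,D_j$ are within $\Gamma$ of $D_i(p_j),D_j(p_j)\asymp S$. In case (a) this gives $D_i/D_j\ge1-O(\varepsilon+c_1\delta)$, and in case (b) it gives $D_i/D_j\gtrsim1$. For $c_1$ small, both exceed $\Lambda\sqrt\tau$.

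*GHC guesses if $\Gamma\ge C_6\delta S$.* Suppose first that $\Gamma\ge C_5S$, with $C_5\ge1$. For $\zeta\in(0,1)$, equation (8) gives
$$\prod_l(\ell_l(p')+\zeta\Gamma)=\prod_l(\ell_l-\Gamma+\zeta\Gamma)\ge\zeta^k\prod_l\ell_l\ge\zeta^k2^{1-k}C_5B.$$
Take $\zeta$ small and then $C_5$ large. We get $S(p')\le\zeta\Gamma$, so $D_i(p')\le\Gamma/8$ and $D_i=0$.

Now take $C_6\ge4C_5$. The remaining range $C_6\delta S\le\Gamma<C_5S$ forces $\delta<1/4$, so it arises only in case (a). In this range $D_i\lesssim S$. For $C_6$ large, (9) gives
$$\frac{D_i}{D_l}\le\frac{1+O(\varepsilon)}{1+cC_6\delta}\le1-2\delta.$$

*Closing the induction.* If the expert is not called, every gap exceeds $c_1\delta S$. Then (8) gives
$$\prod_l\ell_l\ge(c_1\delta/2)^kB=(c_1\delta\sqrt m/2)^k\,\theta>C_1L^k\theta.$$
So the query is outside the core.

*The call probability.* Up to an additive $T^{-2}$, which is negligible, this probability lies between the probabilities of $\{\Gamma\le\delta'S\}$ for two values $\delta'\asymp\delta$. Put $v=\Gamma/\delta'$. By (8), the event is
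$$v\prod_{l\ne i,j}(\ell_l+v)\le B.$$
The density of the gaps is bounded below on $[0,1]^k$ and above by $Ce^{-c|\ell|^2}$.

If $B\ge1$, the event implies $\Gamma\le\delta'B^{1/k}$. It holds when $\Gamma\le\frac13\min\{1,\delta'B^{1/k}\}$ and the other gaps lie in $[1/3,2/3]$. Its probability is thus of order $\min\{1,\delta B^{1/k}\}$.

If $B\le1$, the event implies $v\le\min\{1,B/\prod_{l\ne i,j}\ell_l\}$. Integration gives the upper bound $O(\delta B\log^{k-1}(e/B))$. For the lower bound, restrict to $Cv\le\ell_l\le1$ for $l\ne i,j$. The subset of $[0,1]^k$ on which the product of the coordinates is at most $cB$ has volume of order $B\log^{k-1}(e/B)$. By symmetry, a given coordinate is the smallest on a $1/k$ fraction of it. Applying this to the coordinates $Cv$ and $\ell_l$ gives the matching bound. ∎

### A.4 Proof of Theorem 4.3

Let $U$ be the set of unit vectors outside all hulls, and let $Z\subseteq U$ be the set on which the expert would be called. Almost surely, the hulls lie in the interiors of their cells, so they are disjoint and generate pointed cones. Queries inside a hull are guessed correctly.

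**Lemma A.4.** *In every round, $\omega(Z)\ge c(d,\tau)\,\omega(U)$.*

*Proof.* In the initial phase $Z=U$. In the main phase, let $\theta_i$ be the angular distance to $H_i$, and let $\theta_{(1)}\le\theta_{(2)}$ be the two smallest of these. Since $2\sin(\theta/2)$ is concave, $Z$ contains $\{\theta_{(1)}>\tau\theta_{(2)}\}$.

Every point with $0<\theta_i<\pi/2$ lies on a *normal arc* $\theta\mapsto u\cos\theta+v\sin\theta$, $0\le\theta\le\pi/2$. Here $u$ is a unit vector in the relative interior of a face of the cone $H_i$, and $v$ is a unit vector in the normal cone of that face. Along the arc, $\theta_i=\theta$. For a face of dimension $f$, surface measure in these coordinates is proportional to $\cos^{f-1}\theta\,\sin^{d-f-1}\theta\,d\theta\,du\,dv$.

*Case 1: $\theta_{(1)}<\pi/4$ everywhere.* Along a normal arc, $\theta-\min_{j\ne i}\theta_j$ is nondecreasing, negative at $0$, and positive at $\pi/4$. So $H_i$ is strictly nearest on an interval $(0,\theta^*)$ with $\theta^*<\pi/4$, and there is a tie at $\theta^*$.

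On this interval $\theta_{(2)}\le2\theta^*-\theta$. Its final fraction $(1-\tau)/(1+\tau)$ therefore lies in $Z$. On $(0,\pi/4)$, the density above is within a factor $2^{d/2}$ of a nondecreasing function. Ties themselves belong to $Z$. Integrating gives $\omega(Z)\ge2^{-d/2}\frac{1-\tau}{1+\tau}\,\omega(U)$.

*Case 2: $\theta_{(1)}(p)\ge\pi/4$ for some $p$.* Let $H_i$ be nearest to $p$. The set $\Omega=\{\theta_i\ge\pi/4\}$ is path connected. Indeed, normal arcs join its points to the polar cone of $H_i$, which is convex with nonempty interior.

Take a point of another hull $H_j$. If it is not in $\Omega$, move it along its normal arc until $\theta_i=\pi/4$. We obtain a point of $\Omega$ with $\theta_j\le\theta_i$. A path in $\Omega$ from $p$ to this point passes through a tie $\theta_{(1)}=\theta_{(2)}\ge\pi/4$. The cap of radius $(1-\tau)\pi/10$ about the tie lies in $Z$, so $\omega(Z)\ge c(d,\tau)$. ∎

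Writing $U_t$ for the uncovered set in round $t$, we conclude that
$$R_\tau(T)\asymp\sum_{t\le T}\mathbb E\,\omega(U_t).\tag{10}$$

**Lower bound.** Fix a unit vector $q$ interior to $\mathcal C_i$, and let $f_1,\dots,f_d$ attain $D(q)$. Let $I$ index those $f_a$ that come from facets. Consider
$$G=\Big\{x\in\mathcal C_i:\sum_{a\in I}f_a\cdot x\le d\,(q\cdot x)\Big\}.$$
This cone contains $q$. If no past query lies in $G$, then $q\notin H_i$, because the opposite strict inequality holds for every generator.

On the unit ball, points of $G$ satisfy $|f_a\cdot x|\le d$ for all $a$. Hence $\mu(G)\lesssim1/D(q)$, and
$$\sum_{t\le T}\mathbb P(q\in U_t)\ge\sum_{t\le T}(1-\mu(G))^{t-1}\gtrsim\min\{T,D(q)\}.$$
Integrating over $q$ and using (10) gives $R_\tau(T)\gtrsim V(T)$.

**Upper bound.** Multiply each $q_t$ by an independent radius with density proportional to $r^{d-1}$ on $[1,2]$. The resulting point $x_t$ has density of order one on the shell $\mathcal A=\{1\le|x|\le2\}$.

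For $x$ interior to a cell, put $\|v\|_x=\max_{f\in\mathcal F_x}|f\cdot v|$, and let $B_x(r)$ be the ball of radius $r$ about $x$ in this norm. These balls are Macbeath regions. We use three facts.

1. $B_x(1)$ lies in the cell, and $\operatorname{vol}B_x(1)\asymp1/D(x)$. Indeed, by Cramer's rule, every $f\in\mathcal F_x$ has coordinates in $[-1,1]$ in a maximizing basis.
2. If $x'\in B_x(1/2)$, the two norms agree within a factor 2, and $D(x')\asymp D(x)$.
3. Let $r\le1/10$, and take a maximal disjoint family of balls $B_y(r)$ centered in a given set. Then the balls $B_y(5r)$ cover that set. This follows from fact 2 applied at a common point of two intersecting balls.

Fix a small $\eta\le1/8$. Say that a call at $x_t\in\mathcal C_i$ is *fresh* if $B_{x_t}(\eta)$ does not meet $H_i$.

*Many calls are fresh.* Let $E_i$ be the set of $x\in\mathcal A\cap\operatorname{int}\mathcal C_i$ outside $H_i$ for which $B_x(\eta)$ meets $H_i$. Apply fact 3 to $E_i$ with $r=1/20$. For a center $y$, put $G=H_i\cap B_y(1/2)$ and $B=B_y(1)-y$. Then
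$$E_i\cap B_y(1/4)\subseteq(G+2\eta B)\setminus G.$$
By monotonicity of mixed volumes, the last set has volume at most
$$\big((\tfrac12+2\eta)^d-2^{-d}\big)\operatorname{vol}B\le2d\eta\operatorname{vol}B.$$

On the other hand, $H_i$ is convex and misses $y$. So it misses at least half of the symmetric set $B_y(1/20)$. Summing over centers and cells gives $\mathbb P(x_t\in\bigcup_iE_i\mid\text{past})\lesssim\eta\,\omega(U_t)$. By Lemma A.4, for $\eta$ small a fresh call has conditional probability at least $c\,\omega(U_t)$. Hence (10) gives
$$R_\tau(T)\lesssim\mathbb E[\#\text{fresh calls}].$$

*Few fresh calls are possible.* Apply fact 3 to each $\mathcal A\cap\operatorname{int}\mathcal C_i$ with $r=\eta/20$. Two points of the same ball $B_y(5r)$ are within $\eta$ in the norm of either point. So each such ball receives at most one fresh call. Since the smaller balls are disjoint,
$$\mathbb E[\#\text{fresh calls}]\lesssim\sum_y\min\{1,T/D(y)\}\lesssim\sum_y\int_{B_y(r)}\min\{D(x),T\}\,dx\lesssim V(T).$$

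**The order of $V(T)$.** Constants may now depend on the partition. In a given cell, $D(x)$ is comparable to the maximum of $\prod_{n\in I}(n\cdot x)^{-1}$ over linearly independent sets $I$ of unit facet normals. Complete $I$ to a basis and integrate over $\mathcal A$. The contribution of $I$ to $V(T)$ is $O(\log^{|I|}T)$. If $|I|=d$, one of the factors $n\cdot x$ is bounded below at each point of $\mathcal A$, and the contribution is $O(\log^{d-1}T)$. So $V(T)\lesssim\log^kT$.

For the converse, take a cell of largest rank and a chain of faces $F_0\subset\dots\subset F_k$ of its cone, with $\dim F_a=d-k+a$. Choose $w_a$ in the relative interior of $F_a$, and a facet normal $n_a$ that vanishes on $F_{a-1}$ but not at $w_a$. The $n_a$ are linearly independent.

Let $x=w+\sum_{a=1}^ku_aw_a$, where $w$ ranges over a small relatively open subset of $F_0$ near radius $3/2$, and $c\ge u_1\ge\dots\ge u_k\ge T^{-1/k}$. Then $n_a\cdot x\lesssim u_a$, so $\min\{T,D(x)\}\gtrsim1/\prod_au_a$. Integrating gives $V(T)\gtrsim\log^kT$ for large $T$. Since $V(T)\ge1$, the bound holds for all $T\ge3$. ∎

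### A.5 Proof of Theorem 4.4

Fix a small $\lambda>0$, and let
$$\mathcal C_1=\{x\in[0,1]^d:x_1\le\lambda(x_2-1/2)\}.$$
This is a Voronoi cell for two seeds placed symmetrically about its bounding hyperplane inside the cube. Put $\varepsilon=T^{-1/d}$. Below, $c$ and $C$ depend on $d$ and $\tau$, but not on $\lambda$.

**The initial event.** For each vertex of the cube, choose a box of side $\lambda$ in $\{x_1\ge\lambda\}$ whose points are within $2\lambda\sqrt d$ of that vertex. Let $E$ be the event that the first $2^d$ queries fall one in each box, and that the next query $y$ lies in $\mathcal C_1$ with $y_2\le1/2+\varepsilon$ and $y_3,\dots,y_d\in[1/4,3/4]$. Then $\mathbb P(E)\ge c_\lambda\varepsilon^2$.

On $E$, the main phase starts with $H_1=\{y\}$. By convexity, every point of the cube is within $2\lambda\sqrt d$ of $H_2$. We follow the process while $H_1=\{y\}$, and write $s=\operatorname{dist}(y,H_2)$. This number never increases.

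**Calls in $\mathcal C_1$ are rare.** Let $x\in\mathcal C_1$, and let $\bar x,\bar y$ be the projections of $x,y$ on the facet $\{x_1=0\}$. Then $|y-\bar y|\le\lambda\varepsilon$ and $|x-\bar x|\le\lambda(\varepsilon+|x-y|)$. The point $\bar y$ is at distance at least $1/4$ from the boundary of that facet. Convexity of the distance to $H_2$, along the ray from $\bar y$ through $\bar x$, gives
$$\operatorname{dist}(\bar x,H_2)\le\operatorname{dist}(\bar y,H_2)+8\lambda\sqrt d\,|x-y|.$$
For $\lambda\le\tau/(18\sqrt d)$, it follows that
$$\operatorname{dist}(x,H_2)\le s+\varepsilon+\tfrac\tau2|x-y|.$$
So every $x\in\mathcal C_1$ with $|x-y|\ge2(s+\varepsilon)/\tau$ is wrongly given label 2. Within that distance of $y$, the cell has thickness at most $C\lambda(s+\varepsilon)$. A call in $\mathcal C_1$ therefore has probability at most
$$C\lambda(s+\varepsilon)^d.\tag{11}$$

**The other hull advances.** Suppose that $s\ge\varepsilon$. Consider the ball of radius $(1-\tau)s/5$ about the midpoint between $y$ and its projection on $H_2$. Both hulls are at distance $s/2$ from the midpoint, so every query in this ball triggers a call.

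The ball meets the cube in volume at least $cs^d$, of which at most $C\lambda s^d$ lies in $\mathcal C_1$. A query in the remainder reduces $s$ to at most $0.7s$. By (11), for $\lambda$ small, such a query precedes any call in $\mathcal C_1$ with probability at least $1-C\lambda$, unless $s$ falls below $\varepsilon$ first.

After at most $n=\lceil3\log(1/\varepsilon)\rceil$ such steps we have $s<\varepsilon$. From then on, (11) is at most $1/(2T)$ in each round. Hence
$$\mathbb P\big(H_1=\{y\}\text{ through round }T\mid E\big)\ge\tfrac12(1-C\lambda)^n\ge c\,\varepsilon^{C'\lambda},$$
where $C'$ also depends only on $d$ and $\tau$.

**Conclusion.** On this event, for $\lambda$ small and $T$ large, every query in $\mathcal C_1\cap\{x_2\ge3/4\}$ is guessed wrongly. There are at least $c_\lambda T$ such queries, except with probability $e^{-c_\lambda T}$. Therefore
$$R_\tau(T)\ge c_\lambda(\beta-\gamma)\,T^{1-(2+C'\lambda)/d}$$
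for large $T$. Choosing $\lambda$ with $C'\lambda<d\eta$ proves the theorem. ∎

## B CONCENTRATION TOOLS

**(T1) Standard inequalities** (Vershynin, 2018).

- A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-cu^2/K^2}$.
- For $n\le d$, the singular values of a standard Gaussian $d\times n$ matrix lie within $\sqrt n+u$ of $\sqrt d$ with probability at least $1-2e^{-cu^2}$.
- A linear map of norm $K$ multiplies the Gaussian width $\mathbb E\sup_{x\in A}g\cdot x$ of a bounded set by at most $K$ (Sudakov–Fernique).
- A sum $F$ of independent variables in $[0,B]$ satisfies $|F-\mathbb EF|\le C(\sqrt{Bu\,\mathbb EF}+Bu)$ with probability at least $1-2e^{-u}$ (Bernstein).

**(T2) Relative approximation** (Li et al., 2001). Consider a class of sets of VC dimension at most $D$, and $n$ i.i.d. points with $np\ge C(D\log(2/p)+u)$. With probability at least $1-e^{-u}$, every set in the class of probability $p'\ge p$ contains at least $np'/2$ of the points.

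**(T3) Convex Gaussian min-max theorem** (Gordon, 1988; Thrampoulidis et al., 2014, Theorem II.1 and inequality (21)). Let $\mathcal U,\mathcal V$ be compact convex sets. Let $\psi$ be continuous, convex in $u$ and concave in $v$. For $G,g,h$ with independent standard Gaussian entries, put
$$\Phi=\min_{u\in\mathcal U}\max_{v\in\mathcal V}\ v^\top Gu+\psi(u,v),\qquad\phi=\min_{u\in\mathcal U}\max_{v\in\mathcal V}\ |u|\,h\cdot v+|v|\,g\cdot u+\psi(u,v).$$
Then, for every real $a$,
$$\mathbb P(\Phi<a)\le2\,\mathbb P(\phi\le a)\qquad\text{and}\qquad\mathbb P(\Phi>a)\le2\,\mathbb P(\phi\ge a).$$
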